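# A CONTINUATION APPROACH TO GAUSSIAN SYSTEMS OF LINEAR EQUALITIES AND INEQUALITIES WITH POLYLOGARITHMICALLY MANY LEAST-SQUARES SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the one-sided least-squares problem for $m$ linear equalities and inequalities in $n$ unknowns is studied when all the data are independent standard normal variables. A continuation algorithm is introduced. For any fixed $K$ and all large $m$, with probability at least $1-m^{-K}$, it finds an exact minimizer after $O(\log^5 m)$ weighted linear least-squares solves in exact real arithmetic. The bound is uniform in $n$ and in the number of equalities. It therefore holds at the feasibility threshold, where the earlier bounds known to us grow as a power of the dimension.

The analysis rests on a stability property of a barrier path. With high probability, a relative change of order $1/\log m$ in the path parameter changes every slack by at most a constant factor.

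**Key words.** average-case analysis, indicator matrix, Kac–Rice formula, one-sided least squares, path following, system of inequalities

**AMS subject classifications.** 65K05, 90C20, 90C51, 68Q25

## 1. Introduction.

In this paper, we ask how many linear least-squares problems must be solved in order to solve the system

$$
c_i(x)=0,\quad i\in E,\qquad\qquad c_i(x)\le 0,\quad i\in I, \tag{1.1}
$$

where $c_i(x)=a_i^Tx-b_i$, $x\in\mathbb R^n$, and $E$ and $I$ partition $\{1,\dots,m\}$. Because (1.1) may be inconsistent, we look for an exact solution of

$$
\min_{x\in\mathbb R^n}\ \Phi(x)=\frac12\Big\{\sum_{i\in E}c_i(x)^2+\sum_{i\in I}[\max\{c_i(x),0\}]^2\Big\}. \tag{1.2}
$$

A minimizer either satisfies (1.1) or has a residual vector that is a Farkas certificate of infeasibility.

Without inequalities, one least-squares solve is enough. With inequalities, one must also find out which of them are violated at a solution. Han [15] gave a finite Newton method for this purpose; see also Bramley and Winnicka [6], Mangasarian [18], and Golikov and Kaporin [14]. Dennis, El-Alem, and Williamson [13] treated nonlinear $c_i$ by trust-region methods in which a 0–1 indicator matrix selects the rows of each least-squares model. They proved global convergence and reported a few tens of iterations on problems with hundreds of inequalities. Their theory gives no bound on this number. For related active-set methods it can grow with the dimension (Papadopoulos and Hintermüller [21]).

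We study the question for Gaussian data. If $E=\emptyset$, then (1.1) is feasible with probability $2^{-m}\sum_{k\le n}\binom mk$ (see Wendel [23]), so there is a threshold at $m=2n$. When $m/n$ stays away from 2, the problem is well conditioned and gradient methods are effective. Near the threshold, a typical system is close to the boundary between feasible and infeasible systems. That is the difficult case.

The average-case bounds known to us that cover this case are powers of the dimension. For sign-invariant data, Adler and Megiddo [1] proved a quadratic bound on the number of simplex pivots. The interior-point method of Cucker and Peña [11] and the condition estimates of Cheung and Cucker [9] decide Gaussian feasibility in $O(\sqrt m\log m)$ expected iterations. See also Anstreicher, Ji, Potra, and Ye [2]. Lee and Sidford [16] replace $\sqrt m$ by $\sqrt n$, up to logarithmic factors. The recently announced strongly polynomial algorithms for linear programming (see [24]) address a different measure, the total number of arithmetic operations in the worst case.

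There has long been evidence that a logarithmic count is possible. Mizuno, Todd, and Ye [19] obtained $O(\log m)$ iterations per digit of accuracy by assuming that a certain subspace is uniformly random at every iteration. This assumption is not derived from a distribution on the data, since the iterates depend on the subspace. Dedieu, Malajovich, and Shub [12] bounded the average curvature of the central path, but that bound does not yield a logarithmic iteration count.

We prove that, for Gaussian data of any shape, $O(\log^5m)$ weighted least-squares solves give an exact solution of (1.2) with high probability (Theorem 6.3). The algorithm uses a smoothed indicator matrix and ends with one undamped step on the model of [13]. The theorem concerns this algorithm and linear Gaussian data. It makes no claim about the unmodified algorithms of [13].

The proof makes the heuristic of [19] rigorous for a suitably chosen path. We compute the joint law of the data and a point of the path. After a low-rank modification, this law is within a polynomial factor of one in which the rows have independent random signs. The path is designed so that the modification introduces only small terms into the equations for its tangent. The exponential tail of a sum of random signs then absorbs the polynomial factor.

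Several of the tools are known. The Kac–Rice formula [3] was applied to objectives built from Gaussian rows by Maillard, Ben Arous, and Biroli [17]. Conditioning a Gaussian matrix on matrix-vector products is familiar from Bolthausen [4]. Bubeck, Cohen, Lee, and Li [7] combined a homotopy with quadratic extensions for $\ell_p$ regression. The sign-counting argument in section 6 is in the tradition of [23] and [1].

Section 2 fixes the notation and the probabilistic model. Section 3 defines the path, and section 4 proves its stability. The algorithm is described in section 5 and analyzed in section 6. Section 7 contains concluding remarks.

## 2. Preliminaries.

Let $A$ have rows $a_i^T$, and let $C(x)=Ax-b$. As in [13], $W(x)$ is the diagonal matrix with $w_i(x)=1$ if $i\in E$ or $c_i(x)\ge0$, and $w_i(x)=0$ otherwise. We write

$$
R(x)=\|W(x)C(x)\|=\sqrt{2\Phi(x)},\qquad \theta_*=\min_x R(x).
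$$

The minimum is attained, because it is the distance from a point to a polyhedral cone. The minimum norm Gauss–Newton step leads from $x$ to

$$
x^{+}=x-(W(x)A)^\dagger W(x)C(x), \tag{2.1}
$$

where $\dagger$ denotes the pseudoinverse.

*Assumption 1.* The partition $(E,I)$ is fixed, and the entries of $A$ and $b$ are independent standard normal variables.

If $I=\emptyset$ or $m\le n$, then $A^\dagger b$ solves (1.2) almost surely. From now on, $I\neq\emptyset$ and $m>n\ge1$.

We use homogeneous coordinates. Let $M=[A,\,-b]$, and let $e$ be the last unit vector of $\mathbb R^{n+1}$. For $z\in\mathbb R^{n+1}$ with $t=e^Tz>0$, put $x(z)=(z_1,\dots,z_n)^T/t$. Then $Mz=tC(x(z))$.

A *least-squares solve* means either the step (2.1) or the solution, for a bounded number of right-hand sides, of normal equations with matrix $M^TDM+\Lambda$, where $D$ and $\Lambda$ are positive diagonal matrices. Our algorithm does $O(mn)$ other operations per solve. Arithmetic is exact, and square roots are allowed.

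Norms without a subscript are Euclidean or spectral, $\mathrm{Id}$ is an identity matrix, and $v_+=\max\{v,0\}$. The symbols $\kappa_0,\kappa_1,\kappa_2$ denote positive absolute constants. Throughout, $m$ is assumed to be large enough in terms of the fixed exponents that occur. Constants in $O(\cdot)$, including those in $m^{O(1)}$, may depend on these exponents, but never on $m$, $n$, or the partition.

LEMMA 2.1. *Let Assumption 1 hold. With probability at least $1-2\exp(-\kappa_1m)$, the following event $\mathcal E$ occurs: $\|M\|\le3\sqrt m$ and, if $m>\kappa_0n$, then $\|(Mz)_+\|\ge\frac14\sqrt m\,\|z\|$ for all $z$.*

*Proof.* The first bound follows from $\Pr[\|M\|>\sqrt m+\sqrt{n+1}+\tau]\le\exp(-\tau^2/2)$; see [22]. For a fixed unit vector $z$, the number $\|(Mz)_+\|^2$ is a sum of $m$ independent copies of a nonnegative variable of mean $1/2$. It is at least $m/4$, except with probability exponentially small in $m$. Apply this to a $\frac1{12}$-net of the unit sphere with at most $25^{n+1}$ points, and take $\kappa_0$ large. The bound on $\|M\|$ extends the estimate from the net to the sphere. □

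On $\mathcal E$ we have $\theta_*\le R(0)\le3\sqrt m$.

## 3. A smoothed least-squares path.

Fix a *level* $\theta\in[0,3\sqrt m]$, which is a trial value for $\theta_*$. Let $s\in\mathbb R^m$ be a slack vector with $s_i=0$ for $i\in E$. For $\lambda>0$, consider

$$
F(z,s)=-\sum_{i\in I}\log s_i-\beta\log t+\frac\lambda2\|z\|^2+\frac12\big(\|Mz+s\|-\theta t\big)_+^2 . \tag{3.1}
$$

We take $\beta=1$ unless stated otherwise. The value $\beta=1/2$ is needed only in a proof.

The function $F$ is strictly convex and coercive, so it has a unique minimizer. At the minimizer, $\rho=\|Mz+s\|-\theta t$ is positive, since otherwise $\partial F/\partial s_i=-1/s_i\neq0$. Put $y=\rho(Mz+s)/\|Mz+s\|$, so that $\|y\|=\rho$. The optimality conditions are

$$
M^Ty+\lambda z=\omega e,\qquad Mz=\nu y-s, \tag{3.2}
$$

where

$$
s_i=\frac1{y_i}\ \ (i\in I),\qquad \nu=1+\frac{\theta t}{\|y\|},\qquad \omega=\theta\|y\|+\frac\beta t . \tag{3.3}
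$$

Conversely, any solution of (3.2)–(3.3) in the convex set

$$
\Omega=\{(z,y):\ t>0,\ y_i>0\text{ for } i\in I\}
$$

gives the minimizer. Computing $y^TMz$ from each equation in (3.2), we obtain

$$
\|y\|^2+\lambda\|z\|^2=|I|+\beta\le m+1. \tag{3.4}
$$

Let $S=\operatorname{diag}(s)$ and $D=(\nu\,\mathrm{Id}+S^2)^{-1}$. Then $\nu D_{ii}=1$ for $i\in E$, and

$$
\nu D_{ii}=\frac12\Big(1+\frac{c_i}{\sqrt{c_i^2+4\nu/t^2}}\Big),\qquad c_i=c_i(x(z)),\quad i\in I.
$$

Thus $\nu D$ is a smoothing of $W(x(z))$ of the kind used by Chen and Harker [8].

It is convenient to write $s_0=t$ and $I_0=I\cup\{0\}$. The vector $s$ still has only the components $1,\dots,m$. The first lemma bounds the path and locates its starting point.

LEMMA 3.1. *Suppose that $\mathcal E$ occurs, and fix $p>0$. For $m^{-p}\le\lambda\le m^4$, the numbers $\|z\|$, $1/t$, and $\|s\|$ are at most $m^{O(1)}$, and*

$$
m\le\kappa_0n\quad\text{or}\quad\|z\|\le6\nu. \tag{3.5}
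$$

*At $\lambda=m^4$, the numbers $m^2t$ and $s_i$, $i\in I$, lie in $[\frac12,2]$.*

*Proof.* Equation (3.4) bounds $y$ and $z$. By (3.2),

$$
1/t\le\|M^Ty+\lambda z\|,\qquad \|s\|\le\|y\|+\theta t+\|Mz\|.
$$

If $m>\kappa_0n$, then $\frac14\sqrt m\|z\|\le\|(Mz)_+\|\le\nu\|y\|\le\nu\sqrt{m+1}$. This gives (3.5).

At $\lambda=m^4$ we have $\|z\|\le2m^{-3/2}$. The second equation in (3.2) gives $|s_i-1/s_i|\le\|Mz\|+\theta t\le12/m$. The last component of the first equation gives $|m^2t-1/(m^2t)|\le(\|M\|+\theta)\|y\|/m^2\le12/m$. □

The next lemma shows that the end of the path nearly attains every level $\theta\ge\theta_*$.

LEMMA 3.2. *Suppose that $R(x^0)\le\theta$, and put $N=(m+1)(1+\|x^0\|)$. Then $x=x(z)$ satisfies*

$$
R(x)\le\theta+N\sqrt\lambda,\qquad c_i(x)\le\theta+N\sqrt\lambda-\frac{(-c_i(x^0))_+}{N}\quad(i\in I).
$$

*Proof.* Let $z^0=(x^0,1)$. Let $s^0_i=(-c_i(x^0))_+$ for $i\in I$ and $s_i^0=0$ for $i\in E$. Then $\|Mz^0+s^0\|\le\theta$. Multiplying the first equation in (3.2) by $z^0$ and using (3.4), we get

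$$
\frac1t+\sum_{i\in I}\frac{s_i^0}{s_i}\le\lambda z^Tz^0\le\sqrt{\lambda(m+1)}\,\|z^0\|.
$$

Hence $\|\nu y\|/t=\theta+\|y\|/t\le\theta+N\sqrt\lambda$. Since $t\le\sqrt{(m+1)/\lambda}$, we also have $s_i/t\ge s_i^0/N$. Both claims now follow from $C(x)=(\nu y-s)/t$. □

The Hessian of $F$ at the minimizer is positive definite, so the path is smooth in $\lambda$. A dot will denote $\lambda\,d/d\lambda$. We define the *speed*

$$
V(\lambda)=\max_{i\in I_0}|\dot s_i/s_i|,
$$

and we split the tangent into radial and transverse parts:

$$
\dot z=\alpha z+\xi,\quad \xi\perp z,\qquad\qquad \dot y=\gamma y+\eta,\quad\eta\perp y.
$$

LEMMA 3.3. *At every point of the path,*

$$
|\alpha|\le1,\quad|\gamma|\le\tfrac12,\quad\|\xi\|\le\|z\|,\quad |e^T\xi|\le\tfrac32t\|y\|,\quad V(\lambda)\le\sqrt m .
$$

*Proof.* Write $v=(z,s)$ and $H=\nabla^2F(v)$. Differentiating $\nabla F=0$ gives $H\dot v=-\lambda(z,0)$. The barrier in (3.1) is logarithmically homogeneous, and the other terms are homogeneous of degree two. With $\nabla F=0$, this gives $Hv=2\lambda(z,0)+2\rho\nabla\rho$. Hence

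$$
H(\dot v+v/2)=\rho\nabla\rho,\qquad \nabla\rho^T(\dot v+v/2)=(\gamma+\tfrac12)\rho .
$$

Multiply the first identity by $\dot v+v/2$, and discard the positive semidefinite term $\rho\nabla^2\rho$ of $H$. The result is

$$
\sum_{i\in I_0}\Big(\frac{\dot s_i}{s_i}+\frac12\Big)^2+\lambda\Big\|\dot z+\frac z2\Big\|^2\le\Big(\frac14-\gamma^2\Big)\rho^2. \tag{3.6}
$$

This proves the bounds on $\gamma$ and $V$.

Next, $\lambda\|\dot z\|^2\le\dot v^TH\dot v=-\lambda z^T\dot z$, so $\|\dot z+z/2\|\le\|z\|/2$. This bounds $\xi$ and gives $|\alpha+\frac12|\le\frac12$.

We claim that $|\alpha+\frac12|\le\rho$. This is clear if $\rho\ge\frac12$. Otherwise $\lambda\|z\|^2\ge1$ by (3.4), and the claim follows from (3.6). Inequality (3.6) also gives $|\dot t/t+\frac12|\le\rho/2$. Therefore $|e^T\xi|/t=|\dot t/t-\alpha|\le\frac32\rho$. □

The bound $V\le\sqrt m$ is the usual worst-case bound for a barrier path. We now show that, for Gaussian data, $V$ rarely exceeds a multiple of $\log m$.

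## 4. The stability property.

In this section, Assumption 1 holds and $\theta$ is fixed. On $\Omega$, we regard $s$, $\nu$, $\omega$, $D$, and $u=\nu y-s$ as functions of $(z,y)$. Put

$$
\hat y=y/\|y\|,\qquad\hat z=z/\|z\|,\qquad\Pi=\mathrm{Id}-\hat z\hat z^T .
$$

Given $M$ and $\lambda$, let $(z,y)$ solve (3.2). Draw a fresh standard normal vector $h$ in $z^\perp$, and set

$$
G=(\mathrm{Id}-\hat y\hat y^T)M\Pi+\hat yh^T. \tag{4.1}
$$

The vector $h$ is used only in the analysis. It restores the randomness that is removed by the first equation in (3.2). Define a measure on triples $(z,y,G)$ by

$$
\mu_\beta(\mathcal B)=\int_0^\infty\Pr[(z,y,G)\in\mathcal B]\,d\lambda .
$$

By (3.2) and (3.4), a triple determines $\lambda$ and $M$:

$$
\lambda=\frac{|I|+\beta-\|y\|^2}{\|z\|^2},\qquad
M=\frac{u\hat z^T}{\|z\|}+\frac{\omega\,\hat ye^T\Pi}{\|y\|}+(\mathrm{Id}-\hat y\hat y^T)G. \tag{4.2}
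$$

Write (3.2) as $\Gamma=0$, where $\Gamma=(M^Ty+\lambda z-\omega e,\ u-Mz)$. For fixed $M$ and $\lambda$, the Jacobian of $\Gamma$ with respect to $(z,y)$ is

$$
J=\begin{pmatrix}\lambda\,\mathrm{Id}+\beta t^{-2}ee^T&M^T-\theta e\hat y^T\\ \theta\hat ye^T-M&\nu\,\mathrm{Id}+S^2-(\nu-1)\hat y\hat y^T\end{pmatrix}.
$$

The symmetric part of $J$ is at least $\min\{\lambda,1\}\mathrm{Id}$.

Let $\mathcal N_z$ be the standard normal law on the space of $m\times(n+1)$ matrices $G$ with $Gz=0$. This law does not depend on $y$. The following lemma is the form of the Kac–Rice formula that we need.

LEMMA 4.1. *On the set where $\lambda>0$ in (4.2),*

$$
d\mu_\beta=\pi_\beta(z,y)\,|\det J|\;\mathcal N_z(dG)\,dz\,dy,
$$

*where*

$$
\pi_\beta(z,y)=\frac{(2\pi)^{-(m+n)/2}}{\|z\|^{m+1}\|y\|^{n}}\exp\Big(-\frac{\|u\|^2}{2\|z\|^2}-\frac{\omega^2\|\Pi e\|^2}{2\|y\|^2}\Big).
$$

*Proof.* Let $\zeta(M,\lambda,z,y)$ be continuous, with compact support in $\{\lambda>0,\ (z,y)\in\Omega\}$. Let $k_\epsilon$ be an approximate identity on $\mathbb R^{m+n+1}$. We compute in two ways the limit, as $\epsilon\to0$, of

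$$
\mathbb E\int\zeta\,|\det J|\,k_\epsilon(\Gamma)\,dz\,dy\,d\lambda .
$$

For fixed $(M,\lambda)$, the map $\Gamma$ is strictly monotone on $\Omega$, has a nonsingular Jacobian, and has exactly one zero. Changing variables from $(z,y)$ to $\Gamma$ shows that the limit is $\int\mathbb E\,\zeta\,d\lambda$, with $\zeta$ evaluated at that zero.

For fixed $(z,y)$, use the orthogonal decomposition

$$
M=a\hat z^T+\hat yg^T+G_0,\qquad a\in\mathbb R^m,\quad g\perp z,\quad G_0z=0,\quad G_0^Ty=0.
$$

The three parts are independent and standard normal. In these coordinates,

$$
\Gamma=\big((a^Ty+\lambda\|z\|)\hat z+\|y\|g-\omega e,\ \ u-\|z\|a\big).
$$

This is an affine function of $(a,g,\lambda)$ whose determinant has absolute value $\|z\|^{m+1}\|y\|^n$. It vanishes at $a=u/\|z\|$, $g=\omega\Pi e/\|y\|$, and the value of $\lambda$ in (4.2). Hence the limit also equals

$$
\int\pi_\beta\,\mathbb E_{G_0}\big[\zeta\,|\det J|\big]\,dz\,dy .
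$$

Finally, for fixed $(z,y)$, the matrix $G=G_0+\hat yh^T$ has law $\mathcal N_z$. □

We compare $\mu_\beta$ with the measure $\bar\mu_\beta$ obtained by replacing $J$ in Lemma 4.1 with

$$
\bar J=\begin{pmatrix}\lambda\,\mathrm{Id}&G^T\\-G&\nu\,\mathrm{Id}+S^2\end{pmatrix}.
$$

Taking Schur complements gives

$$
\det\bar J=\det(D^{-1})\det(\lambda\,\mathrm{Id}+G^TDG)=\lambda^{n+1}\det(D^{-1}+\lambda^{-1}GG^T). \tag{4.3}
$$

Thus $\det\bar J$ increases with $\lambda$ and with each diagonal entry of $D^{-1}$. It is also unchanged when rows of $G$ are multiplied by $-1$ with $(z,y)$ held fixed. Therefore $\bar\mu_\beta$ is invariant under these sign changes.

We call a triple *$q$-bounded* if $\|G\|\le5\sqrt m$, $m^{-q}\le\lambda\le m^q$, and $\|z\|,1/t,\|s\|\le m^q$.

LEMMA 4.2. *Fix $q$, and let $\beta\in\{\frac12,1\}$. On the set of $q$-bounded triples,*

$$
m^{-O(1)}\bar\mu_\beta\le\mu_\beta\le m^{O(1)}\bar\mu_\beta,
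$$

*and both measures have total mass at most $m^{O(1)}$.*

*Proof.* On this set, $1/\|s\|\le\|y\|\le\sqrt{m+1}$. Hence $\nu$, $\omega$, and, by (4.2), $\|M\|$ are at most $m^{O(1)}$. The same is then true of $\|J\|$ and $\|\bar J\|$. The inverses of these two matrices have norm at most $\max\{1,1/\lambda\}$.

By (4.2), the matrix $M-\theta\hat ye^T-G$ has rank at most two. So $J-\bar J$ has rank at most six, and at most six eigenvalues of $\bar J^{-1}J$ differ from one. Their moduli lie between $m^{-O(1)}$ and $m^{O(1)}$. This proves the comparison. By its definition, $\mu_\beta$ gives mass $m^q$ to the set $\{\lambda\le m^q\}$. □

For a triple $(z,y,G)$, let $P$ be the orthogonal projector of $\mathbb R^m\times\mathbb R\times\mathbb R^{n+1}$ onto the orthogonal complement of

$$
\mathcal L=\{(D^{1/2}Gv,\ e^Tv/t,\ \sqrt\lambda\,v):\ v\perp z\}.
$$

Let $T\ge2$. We call the triple *$T$-regular* if the following two conditions hold:

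i. $\|y\|_\infty\le T\sqrt\nu$.

ii. For each of the vectors $f=D^{1/2}y$, $D^{1/2}s$, $D^{1/2}\hat y$, the first $m+1$ components of $P(f,0,0)$ have absolute value at most $T\|f\|_\infty$.

The next lemma shows that few triples fail to be regular.

LEMMA 4.3. *Let $\beta=1$, and let $\mathcal B$ be the set of $q$-bounded triples that satisfy (3.5) and are not $T$-regular. Then*

$$
\mu_1(\mathcal B)\le m^{O(1)}\exp(-\kappa_2T^2),
$$

*where the exponent of $m$ depends only on $q$.*

*Proof.* By Lemma 4.2, it is enough to prove the bound for $\bar\mu_1$.

First consider condition ii. Multiply the rows of $G$ by independent random signs $\sigma_1,\dots,\sigma_m$. This preserves $\bar\mu_1$, $q$-boundedness, and the three vectors $f$. It replaces $P$ by $\Sigma P\Sigma$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m,1,\dots,1)$. Since $\sum_jP_{ij}^2\le1$, Hoeffding's inequality gives

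$$
\Pr\nolimits_\sigma\Big[\Big|\sum_{j=1}^mP_{ij}\sigma_jf_j\Big|>T\|f\|_\infty\Big]\le2\exp(-T^2/2).
$$

So the triples that violate ii carry at most a fraction $6(m+1)\exp(-T^2/2)$ of the mass of the $q$-bounded set.

Now consider condition i. Let $\mathcal B_j$ be the part of $\mathcal B$ where $|y_j|>T\sqrt\nu$. On $\mathcal B_j$, replace $y_j$ by $y_j/2$ and $\beta=1$ by $\beta=\frac12$. Keep $z$, $G$, and the other components of $y$ fixed, and mark the new quantities with a prime. Then

$$
\|y\|^2-\|y'\|^2=\tfrac34y_j^2\ge3,\qquad\|y'\|\ge\tfrac12\|y\|.
$$

From (3.3) and (4.2) it follows that

$$
\lambda'\ge\lambda,\qquad\nu'\ge\nu,\qquad S'\ge S,\qquad 0<\omega'/\|y'\|\le\omega/\|y\|.
$$

In particular, $\det\bar J'\ge\det\bar J$ by (4.3).

Next, we have

$$
\|u\|^2=(\|y\|+\theta t)^2-2\nu|I|+\|s\|^2 .
$$

The first term decreases by

$$
\big(\|y\|^2-\|y'\|^2\big)\Big(1+\frac{2\theta t}{\|y\|+\|y'\|}\Big)\ge\tfrac34\nu y_j^2 .
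$$

The second term does not increase. The third increases by at most $3/y_j^2\le\frac14\nu y_j^2$. Hence $\|u\|^2-\|u'\|^2\ge\frac12\nu y_j^2$. Including the factor $\|y\|^{-n}$ in $\pi_\beta$, we obtain

$$
\frac{\pi_{1/2}(z,y')}{\pi_1(z,y)}\ge\exp\Big(\frac{3ny_j^2}{8\|y\|^2}+\frac{\nu y_j^2}{4\|z\|^2}\Big)
\ge\exp\Big(\Big[\frac{3n}{8(m+1)}+\frac{\nu^2}{4\|z\|^2}\Big]T^2\Big).
$$

By (3.5), the expression in brackets is at least an absolute constant $\kappa_2$, which we may take to be at most $\frac12$. Since $dy'=\frac12dy$, the image $\mathcal B_j'$ of $\mathcal B_j$ satisfies

$$
\bar\mu_1(\mathcal B_j)\le2\exp(-\kappa_2T^2)\,\bar\mu_{1/2}(\mathcal B_j').
$$

We have $\lambda\le\lambda'\le(m+1)/t^2$ and $\|s'\|\le2\|s\|$. So the triples in $\mathcal B_j'$ are $(2q+2)$-bounded, and Lemma 4.2 gives $\bar\mu_{1/2}(\mathcal B_j')\le m^{O(1)}$. Summing over $j$ finishes the proof. □

The following lemma connects regularity with the speed. Its proof shows why the last term of (3.1) was chosen: the two terms in the tangent equations that contain $\theta e^T\xi$ cancel.

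LEMMA 4.4. *Let $(z,y)$ be a point of the path, and let $G$ be given by (4.1) with $|h^T\xi|\le1$. If $(z,y,G)$ is $T$-regular, then $V(\lambda)\le8T^2$.*

*Proof.* The second equation in (3.2) reads $Mz+s=y+\theta t\hat y$. The derivative of $\hat y$ is $\eta/\|y\|$, and $\dot s=-S^2\eta-\gamma s$. Differentiate the equation and subtract $\alpha$ times the equation itself. This gives

$$
M\xi-D^{-1}\eta=(\gamma-\alpha)y+(\gamma+\alpha)s+\theta(e^T\xi)\hat y .
$$

By the first equation in (3.2) and the relation $\xi\perp z$,

$$
\hat y^TM\xi=\Big(\theta+\frac1{t\|y\|}\Big)e^T\xi .
$$

By (4.1), $G\xi=M\xi-(\hat y^TM\xi)\hat y+(h^T\xi)\hat y$. Combining these identities, we get

$$
G\xi-D^{-1}\eta=d_1y+d_2s+d_3\hat y, \tag{4.4}
$$

where

$$
d_1=\gamma-\alpha,\qquad d_2=\gamma+\alpha,\qquad d_3=h^T\xi-\frac{e^T\xi}{t\|y\|}.
$$

Lemma 3.3 gives $|d_1|,|d_2|\le\frac32$ and $|d_3|\le\frac52$.

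Next, differentiate the first equation in (3.2), subtract $\gamma$ times that equation, and apply $\Pi$. Because $\eta\perp y$, we have $\Pi M^T\eta=G^T\eta$. Therefore

$$
G^T\eta+\frac1t\Big(\frac{e^T\xi}t+d_2\Big)\Pi e+\lambda\xi=0. \tag{4.5}
$$

Put

$$
\chi=\Big(D^{-1/2}\eta,\ \frac{e^T\xi}t+d_2,\ \sqrt\lambda\,\xi\Big),\qquad f=D^{1/2}(d_1y+d_2s+d_3\hat y).
$$

Equation (4.5) says that $\chi\perp\mathcal L$. Equation (4.4) says that $\chi-(-f,d_2,0)\in\mathcal L$. Hence $\chi=P(-f,d_2,0)$.

Condition i gives $\|D^{1/2}y\|_\infty\le T$. We always have $\|D^{1/2}s\|_\infty\le1$ and $\|D^{1/2}\hat y\|_\infty\le1$. Condition ii now gives

$$
|\chi_i|\le\tfrac32T^2+4T+\tfrac32\le7T^2,\qquad 1\le i\le m+1 .
$$

For $i\in I$, we have $\dot s_i/s_i=-\gamma-s_i\eta_i$ and $|s_i\eta_i|\le|\chi_i|$. Also $\dot t/t=\chi_{m+1}-\gamma$. Since $|\gamma|\le\frac12$, the lemma follows. □

We can now prove the stability property.

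THEOREM 4.5. *Let Assumption 1 hold, and fix $p,K>0$. There is a constant $a_1=a_1(p,K)$ such that, for all large $m$ and each fixed $\theta\in[0,3\sqrt m]$, the following holds with probability at least $1-m^{-K}$. For all $\lambda,\lambda'\in[m^{-p},m^4]$ and all $i\in I_0$,*

$$
\Big|\log\frac{s_i(\lambda')}{s_i(\lambda)}\Big|\le\frac14+a_1(\log m)\Big|\log\frac{\lambda'}\lambda\Big| . \tag{4.6}
$$

*Proof.* Suppose that $\mathcal E$ occurs, $\lambda\in[m^{-p},m^4]$, and $V(\lambda)>8T^2$. By Lemmas 3.1 and 3.3, $\|\xi\|\le m^{O(1)}$.

The component of $h$ along $\xi$ has length at most $1/(1+\|\xi\|)$ with probability at least $m^{-O(1)}$. Independently, the remaining part of $h$ has squared length at most $3m$ with probability at least $2/3$. When both events occur, $|h^T\xi|\le1$ and $\|G\|\le5\sqrt m$.

In that case, Lemma 3.1 shows that the triple satisfies (3.5) and is $q$-bounded, for some $q$ depending only on $p$. Lemma 4.4 shows that it is not $T$-regular. Hence, by Lemma 4.3,

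$$
\int_{m^{-p}}^{m^4}\Pr[\mathcal E,\ V(\lambda)>8T^2]\,d\lambda\le m^{O(1)}\mu_1(\mathcal B)\le m^{O(1)}\exp(-\kappa_2T^2).
$$

Let $X$ be the integral of $V(\lambda)\,d\lambda/\lambda$ over those $\lambda\in[m^{-p},m^4]$ for which $V(\lambda)>8T^2$. Since $V(\lambda)/\lambda\le m^{p+1/2}$, Markov's inequality gives

$$
\Pr[\mathcal E,\ X>\tfrac14]\le m^{O(1)}\exp(-\kappa_2T^2).
$$

The exponent of $m$ depends only on $p$. Take $8T^2=a_1\log m$ with $a_1$ sufficiently large, and use Lemma 2.1. Then $X\le\frac14$ with probability at least $1-m^{-K}$. On this event, integration of $\dot s_i/s_i$ gives (4.6). □

## 5. Continuation algorithm.

The description has four parts. Section 5.1 introduces the model, and section 5.2 shows how it is minimized. Section 5.3 gives the test for accepting a level, and section 5.4 assembles the algorithm.

There are four parameters,

$$
\varepsilon=m^{-p_1},\qquad\lambda_{\min}=m^{-p_2},\qquad\delta=\frac1{p_3\log m},\qquad\varepsilon_0=m^{-p_4}.
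$$

The constants $p_1,\dots,p_4$ are chosen in the proof of Theorem 6.3.

### 5.1. The model and its trust region.

Let $\bar s_i>0$, $i\in I_0$, be estimates of the slacks, and put $\tau_i=s_i/\bar s_i$. The trust region is the box

$$
\tfrac14\le\tau_i\le4,\qquad i\in I_0. \tag{5.1}
$$

Let $\varphi$ be the $C^2$ function that equals $-\log$ on $[\frac14,4]$ and is quadratic on each side of this interval. Then $\frac1{16}\le\varphi''\le16$. For $v=(z,s)$, the model is

$$
\Psi(v)=\sum_{i\in I_0}\varphi(\tau_i)+\frac\lambda2\|z\|^2+\frac12\big(\|Mz+s\|-\theta t\big)_+^2 .
$$

It is convex on the whole space and has the same gradient as $F$ on (5.1). Hence, if the minimizer $v^*$ of $F$ lies in (5.1), then $v^*$ also minimizes $\Psi$, and

$$
\Psi(v)-\Psi(v^*)\ge\frac1{32}\|\tau-\tau^*\|^2+\frac\lambda2\|z-z^*\|^2 . \tag{5.2}
$$

The box therefore need not be imposed as a constraint.

### 5.2. Solution of the subproblem.

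Start from $v^0=0$. Given $v^j$, form $Q_j$ from $\Psi$ by replacing each $\varphi(\tau_i)$ with

$$
\varphi(\tau_i^j)+\varphi'(\tau_i^j)(\tau_i-\tau_i^j)+8(\tau_i-\tau_i^j)^2 .
$$

Let $v^{j+1}$ minimize $Q_j$ to within $2^{-11}\varepsilon_0$. Up to an additive constant, minimizing $Q_j$ is a least-squares problem with one norm constraint:

$$
\begin{aligned}
\text{minimize}\quad&Q(v,\rho)=8\|\tau-\hat\tau\|^2+\frac\lambda2\|z\|^2+\frac12\rho^2\\
\text{subject to}\quad&\|Mz+s\|\le\theta t+\rho .
\end{aligned} \tag{5.3}
$$

Here $\hat\tau_i=\tau_i^j-\varphi'(\tau_i^j)/16$, and $\rho$ is now an independent variable.

We solve (5.3) by applying the damped Newton method to $\kappa Q+B$ and repeatedly doubling $\kappa$, where

$$
B=-\log\big((\theta t+\rho)^2-\|Mz+s\|^2\big).
$$

The starting values are $v=0$, $\rho=1$, and $\kappa=1/Q(0,1)$. The barrier $B$ has parameter 2, whatever the dimension.

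We use three standard facts about a convex quadratic objective and a self-concordant barrier with parameter 2; see [20] and [5, sections 9.6, 11.5, and 11.6].

- While the Newton decrement exceeds $\frac14$, each damped step reduces $\kappa Q+B$ by at least an absolute constant.
- A point with decrement at most $\frac14$ is $O(1/\kappa)$-optimal for the constrained problem.
- If $\kappa$ is doubled at such a point, then $O(1)$ damped steps bring the decrement back to at most $\frac14$.

LEMMA 5.1. *Suppose that $\mathcal E$ occurs, $\lambda\in[\lambda_{\min},m^4]$, and $v^*$ lies in (5.1). After a prescribed number $O(\log m)$ of subproblems, the iterate satisfies $\Psi(v^j)-\Psi(v^*)\le\varepsilon_0$. The total cost is $O(\log^2m)$ least-squares solves.*

*Proof.* Put $\Delta_j=\Psi(v^j)-\Psi(v^*)$. Since $\Psi(0)=|I_0|\varphi(0)$ and $\Psi(v^*)\ge-|I_0|\log4$, we have $\Delta_0=O(m)$. Also,

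$$
\Psi\le Q_j\le\Psi+8\|\tau-\tau^j\|^2 .
$$

Evaluate $Q_j$ at $v^j+2^{-9}(v^*-v^j)$. Convexity and (5.2) give

$$
\Delta_{j+1}\le(1-2^{-9}+256\cdot2^{-18})\Delta_j+2^{-11}\varepsilon_0=(1-2^{-10})\Delta_j+2^{-11}\varepsilon_0 .
$$

So $O(\log m)$ subproblems suffice. By (5.2), $\|\hat\tau\|=O(\sqrt m)$ in each of them.

In (5.3) we therefore have $\frac12\le Q(0,1)=O(m)$. By Lemma 3.1 and (5.1), $\bar s_0\le m^{O(1)}$, and so $\theta t+\rho\le m^{O(1)}(1+\sqrt Q)$. Since $B\ge-2\log(\theta t+\rho)$, the first function $\kappa Q+B$ is bounded below by $-O(\log m)$. Its starting value is 1. Thus the first centering takes $O(\log m)$ steps, and $O(\log m)$ doublings give the required accuracy.

Each Newton matrix is the sum of a positive diagonal matrix, a positive multiple of the Hessian of $\|Mz+s\|^2$, and a matrix of rank at most two. The last term is handled by the Woodbury formula. Eliminating $s$ and $\rho$ from the sum of the first two leaves normal equations of the form described in section 2. Hence each Newton step is one least-squares solve. □

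### 5.3. Accepting a level.

A level is tested by following its path to $\lambda_{\min}$.

ALGORITHM 5.2. Testing the Level $\theta$.

*Initialization.* Set $\lambda=m^4$, $\bar s_0=m^{-2}$, and $\bar s_i=1$ for $i\in I$.

*Step 1.* Minimize $\Psi$ to within $\varepsilon_0$ as in section 5.2, obtaining $(z,s)$.

*Step 2.* If $\lambda>\lambda_{\min}$, set $\bar s_i=s_i$ for $i\in I_0$, replace $\lambda$ by $\max\{\lambda\exp(-\delta),\lambda_{\min}\}$, and go to Step 1.

*Step 3.* Return $x_\theta=x(z)$. Accept $\theta$ if $R(x_\theta)\le\theta+\varepsilon$, and reject it otherwise.

### 5.4. Summary of the continuation algorithm.

The levels are chosen by bisection.

ALGORITHM 5.3. The Continuation Algorithm.

*Initialization.* Set $x=0$, $\theta_{\rm lo}=0$, and $\theta_{\rm hi}=3\sqrt m$.

*Step 1.* Test $\theta=0$. If it is accepted, set $x=x_\theta$ and go to Step 3.

*Step 2.* While $\theta_{\rm hi}-\theta_{\rm lo}>\varepsilon$, test $\theta=(\theta_{\rm lo}+\theta_{\rm hi})/2$. If it is accepted, set $x=x_\theta$ and $\theta_{\rm hi}=\theta$. Otherwise set $\theta_{\rm lo}=\theta$.

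*Step 3.* Form $W(x)$ and return the point $x^+$ given by (2.1).

The algorithm reports failure if an operation is undefined, if it exceeds the number of solves stated in Theorem 6.3, or if $\nabla\Phi(x^+)\neq0$. Because $\Phi$ is convex, any other outcome is an exact minimizer.

## 6. Convergence results for the continuation algorithm.

We first prove two lemmas about the last step, and then the main theorem. The first lemma says that a Gaussian problem is unlikely to be nearly degenerate.

LEMMA 6.1. *Let Assumption 1 hold, and fix $K>0$. There is a constant $\ell=\ell(K)$ such that, with $L=m^\ell$ and with probability at least $1-m^{-K}$, the event $\mathcal E$ occurs and one of the following holds:*

(a) *There is a minimizer $x_*$ with $\|x_*\|\le L$ and $|c_i(x_*)|\ge1/L$ for all $i$, and $\|W(x_*)Av\|\ge\|v\|/L$ for all $v$.*

(b) *There is a solution $x^0$ of (1.1) with $\|x^0\|\le L$ and $c_i(x^0)\le-1/L$ for all $i\in I$. The matrix $A_E$ of the equality rows has full row rank, and $\|A_E^\dagger\|\le L$.*

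*Proof.* For $E\subseteq U\subseteq\{1,\dots,m\}$, let $x_U=A_U^\dagger b_U$, with $x_\emptyset=0$. For $i\in I$, define

$$
g_i(U)=\begin{cases}-c_i(x_U),&i\notin U,\\ c_i(x_U),&i\in U,\ |U|>n,\\ -\big((A_UA_U^T)^{-1}b_U\big)_i,&i\in U,\ |U|\le n.\end{cases}
$$

Almost surely, the data are in general position and all these numbers are nonzero. Call $U$ *optimal* if every $g_i(U)$ is positive.

An optimal set exists almost surely. If $\theta_*>0$, let $U$ consist of $E$ and the inequalities violated at a minimizer. The stationarity condition makes the rows of $A_U$ dependent. Hence $|U|>n$, and the minimizer is $x_U$. If $\theta_*=0$, let $U$ be the active set at the solution of (1.1) of least norm. Then $|U|\le n$, that solution is $x_U$, and the numbers $g_i(U)$ are its slacks and multipliers.

For a number $L_0$, call $U$ *good* if $\|A_U^\dagger\|\le L_0$ and $|c_i(x_U)|\ge1/L_0$ whenever $i\notin U$ or $|U|>n$. We claim that, for a suitable $L_0=m^{O(1)}$, each fixed $U$ is good with probability at least $1-m^{-K-1}$. There are three estimates to check.

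First, if $\|A_U^\dagger\|>L_0$, then some row (when $|U|\le n$) or column (when $|U|>n$) lies within $\sqrt m/L_0$ of the span of the others. This has probability at most $m^{3/2}/L_0$.

Second, for $i\notin U$, the variable $c_i(x_U)$ is normal with variance at least one, conditionally on the rows in $U$.

Third, for $i\in U$ and $|U|>n$, put $U'=U\setminus\{i\}$. The Sherman–Morrison formula gives

$$
c_i(x_U)=\frac{c_i(x_{U'})}{1+a_i^T(A_{U'}^TA_{U'})^{-1}a_i}.
$$

The first two estimates, applied to $U'$, and Lemma 2.1 control the numerator and the denominator. This proves the claim.

Now replace $(a_i,b_i)$ by $(-a_i,-b_i)$ for some $i\in I$. This preserves the law of the data, the point $x_U$, and the goodness of $U$. It changes the sign of $g_i(U)$ and of no other $g_j(U)$. Hence

$$
\Pr[U\text{ is optimal and not good}]=2^{-|I|}\Pr[U\text{ is not good}].
$$

There are $2^{|I|}$ sets $U$. So every optimal set is good with probability at least $1-m^{-K-1}$.

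Suppose that $\mathcal E$ also occurs, and let $U$ be optimal. Then $\|x_U\|\le3\sqrt mL_0$. If $|U|>n$, then (a) holds with $x_*=x_U$. If $|U|\le n$, let $\mathbf 1$ be the indicator vector of $U\cap I$ in $\mathbb R^U$, and put

$$
x^0=x_U-\frac{A_U^\dagger\mathbf 1}{6mL_0^2}.
$$

The equalities still hold at $x^0$, and the inequalities in $U$ have slack $1/(6mL_0^2)$. Every other residual changes by at most $1/(2L_0)$. Since $\|A_E^\dagger\|\le\|A_U^\dagger\|$, statement (b) holds. In both cases, any $L\ge6mL_0^2$ suffices. □

The second lemma shows that an inverse polynomial accuracy is enough for the last step to be exact.

LEMMA 6.2. *Suppose that $\mathcal E$ occurs. Let $N_0=(m+1)(1+L)$ and $\varepsilon\le10^{-3}m^{-2}L^{-4}$. Then $x^+$ minimizes $\Phi$ in each of the following cases:*

i. *Statement* (a) *of Lemma 6.1 holds, and $R(x)\le\theta_*+2\varepsilon$.*

ii. *Statement* (b) *holds, $R(x)\le\varepsilon$, and $c_i(x)\le\varepsilon-1/(LN_0)$ for all $i\in I$.*

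*Proof.* i. On the ball of radius $1/(6L\sqrt m)$ about $x_*$, the indicator matrix is constant. On this ball,

$$
\Phi(x')-\Phi(x_*)\ge\frac{\|x'-x_*\|^2}{2L^2}.
$$

By convexity, $\Phi-\Phi(x_*)\ge1/(72mL^4)$ outside the ball. But

$$
\Phi(x)-\Phi(x_*)\le2\varepsilon(\theta_*+\varepsilon)\le8\sqrt m\,\varepsilon<\frac1{72mL^4}.
$$

So $x$ lies in the ball, and $W(x)=W(x_*)$. The corresponding least-squares problem has the unique solution $x_*$. Hence $x^+=x_*$.

ii. All inequalities hold strictly at $x$, so $W(x)$ selects only the equalities. The point $x^+$ satisfies the equalities exactly, and $\|x^+-x\|\le L\varepsilon$. For $i\in I$,

$$
c_i(x^+)\le\varepsilon+3\sqrt mL\varepsilon-\frac1{LN_0}<0 .
$$

Thus $\Phi(x^+)=0$. □

We now come to the main result.

THEOREM 6.3. *For every $K>0$, there are constants $p_1,\dots,p_4$, $a_0$, and $m_0$, depending only on $K$, with the following property. Let $m\ge m_0$, $1\le n<m$, and $I\neq\emptyset$, and let Assumption 1 hold. Then, in exact arithmetic and with probability at least $1-m^{-K}$, Algorithm 5.3 returns an exact solution of (1.2) after at most $a_0\log^5m$ least-squares solves.*

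*Proof.* We first choose the parameters. Take $L$ from Lemma 6.1 with exponent $K+1$. Choose $p_1$ so that $\varepsilon$ satisfies the hypothesis of Lemma 6.2. Choose $p_2$ so that $N_0\sqrt{\lambda_{\min}}\le\varepsilon/2$.

Every level that the algorithm can test lies in a fixed set of at most $6\sqrt m/\varepsilon+1$ numbers. Apply Theorem 4.5 to each of them, with $p=p_2$ and exponent $K+p_1+2$, and put $p_3=4a_1$. With probability at least $1-m^{-K}$, the conclusion of Lemma 6.1 holds and (4.6) holds at all these levels. We work on this event. By (4.6), the exact slacks at two consecutive values of $\lambda$ differ by a factor of at most $\exp(\frac12)<2$.

Finally, choose $p_4$ so large that the accuracy $\varepsilon_0$ has two consequences whenever $v^*$ lies in (5.1). The computed slacks $s_i$, $i\in I_0$, are within a factor of 2 of the exact ones, and

$$
\|C(x(z))-C(x(z^*))\|\le\varepsilon/2. \tag{6.1}
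$$

Such a choice is possible by (5.2), because $1/\lambda$, $\|z^*\|$, and $1/t^*$ are at most $m^{O(1)}$ by Lemma 3.1.

Consider one run of Algorithm 5.2. By Lemma 3.1, the first box contains the exact minimizer. Suppose that the current box does. The computed slacks are within a factor of 2 of the current exact slacks, and hence within a factor of 4 of the next exact slacks. So the next box also contains its exact minimizer. By induction, Lemma 5.1 and (6.1) apply at every value of $\lambda$.

In both cases of Lemma 6.1, there is a minimizer of norm at most $L$. Lemma 3.2 and (6.1) therefore show that every tested level $\theta\ge\theta_*$ is accepted.

In case (b), the level zero is accepted. Lemma 3.2, applied with the point $x^0$ of (b), and (6.1) give

$$
R(x)\le\varepsilon,\qquad c_i(x)\le\varepsilon-\frac1{LN_0}\quad(i\in I).
$$

Lemma 6.2 shows that $x^+$ is a minimizer.

In case (a), the bisection maintains $\theta_{\rm lo}\le\theta_*$ and $R(x)\le\theta_{\rm hi}+\varepsilon$. Step 3 is therefore reached with $R(x)\le\theta_*+2\varepsilon$. Again, Lemma 6.2 shows that $x^+$ is a minimizer.

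It remains to count the solves. The algorithm tests $O(\log m)$ levels. Each test uses $O(\delta^{-1}\log m)=O(\log^2m)$ values of $\lambda$. Each value costs $O(\log^2m)$ solves by Lemma 5.1, and Step 3 costs one more. The total is $O(\log^5m)$. □

## 7. Concluding remarks.

For Gaussian data, inequalities raise the number of least-squares solves from one to at most $O(\log^5m)$, with high probability and for every shape of the system. A nonsingular linear system of order at most $m$ can be solved in $O(\log^2m)$ parallel arithmetic steps [10]. Hence, under the hypotheses of Theorem 6.3 and with the same probability, (1.2) is solved exactly in $O(\log^7m)$ parallel steps of real arithmetic with square roots, on polynomially many processors.

We have not optimized the exponent or the constants, and we report no numerical experiments. The restarts at each level and the nested iterations were chosen to keep the proof short.

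Two questions remain open. The first is whether the bound holds for Gaussian $A$ and an arbitrary right-hand side. Our proof uses the rotational invariance of the whole matrix $[A,-b]$, and a deterministic column would add a term to (4.4) that we have not controlled. The second is how many iterations the algorithms of [13] need at the feasibility threshold. They use the 0–1 indicator matrix at every iteration, whereas our analysis needs the smoothed weights until the last step.
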